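\documentclass[11pt]{article}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\begin{document}

\title{\Large Double convergence of discrete optimal controls for an elliptic variational inequality by comparison of energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We give a short proof of the double convergence theorem of Olguin and Tarzia. It states that the finite element optimal controls and states of an obstacle problem with a Robin condition converge strongly to those of the Dirichlet problem when the mesh size $h\to0$ and the heat transfer coefficient $\alpha\to\infty$ independently. The minimal energy of the discrete Robin system lies between a number independent of $h$ and a number independent of $\alpha$, so the double limit reduces to two limits of real numbers. The proof uses no weak limits, no subsequences and no regularity beyond $H^1$. Like the original one, it needs the discrete Dirichlet constraint sets to approximate the continuous one. We prove this property when the Dirichlet portion of the boundary is polygonal.
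\end{abstract}

\section{Introduction}

Let $\Omega\subset\mathbb{R}^n$ be a bounded polygonal (polyhedral) Lipschitz domain, with boundary divided into disjoint parts $\Gamma_1$ and $\Gamma_2$, where $meas(\Gamma_1)>0$. As in \cite{BT,OT}, we study the obstacle problem
\begin{equation}\label{pde}
u\geq0,\quad -\Delta u\geq g,\quad u(\Delta u+g)=0\ \text{ in }\Omega,\qquad -\frac{\partial u}{\partial n}=q\ \text{ on }\Gamma_2,
\end{equation}
with either $-\partial u/\partial n=\alpha(u-b)$ or $u=b$ on $\Gamma_1$. Here $b>0$ and $\alpha>0$ are constants, $q\in L^2(\Gamma_2)$ is given, and $g$ is the control. We write
\[
V=H^1(\Omega),\quad H=L^2(\Omega)\subset V',\quad Q=L^2(\Gamma_2),\quad R=L^2(\Gamma_1),
\]
\[
a(u,v)=\int_\Omega\nabla u\cdot\nabla v\,dx,\qquad a_\alpha(u,v)=a(u,v)+\alpha(u,v)_R,
\]
\[
L_g(v)=(g,v)_H-(q,v)_Q .
\]
By Friedrichs' inequality there is $\lambda_1>0$ such that
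\begin{equation}\label{coer}
a_\alpha(v,v)\geq\lambda_\alpha\|v\|_V^2\quad\forall v\in V,\qquad \lambda_\alpha=\lambda_1\min\{1,\alpha\}.
\end{equation}

Take a regular family of triangulations of $\Omega$ with mesh size $h$. Let $V_h$ be the corresponding space of continuous piecewise affine functions, and set
\[
K_+=\{v\in V: v\geq0\},\qquad K=\{v\in K_+: v=b\text{ a.e. on }\Gamma_1\},
\]
\[
K_{+h}=K_+\cap V_h,\qquad K_h=K\cap V_h .
\]
For each of these four closed convex sets $C$, the projection theorem gives a unique solution of
\begin{equation}\label{vi}
u\in C,\qquad a_\alpha(u-b,v-u)\geq L_g(v-u)\quad\forall v\in C
\end{equation}
(see \cite{KS}). The left-hand side equals $a(u,v-u)+\alpha(u-b,v-u)_R$, and the term with $\alpha$ vanishes when $C\subset K$. Thus (\ref{vi}) describes all four state systems of \cite{OT}. Given $M>0$, the associated optimal control problem is
\begin{equation}\label{cost}
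\text{minimize}\quad \frac12\|u\|_H^2+\frac M2\|g\|_H^2\quad\text{over }g\in H,\text{ where $u$ solves (\ref{vi})}.
\end{equation}
We keep the notation of \cite{OT}:
\[
\begin{array}{l|cccc}
\text{set }C & K_+ & K & K_{+h} & K_h\\ \hline
\text{state} & u_{\alpha g} & u_g & u_{h\alpha g} & u_{hg}\\
\text{cost functional} & J_\alpha & J & J_{h\alpha} & J_h\\
\text{control problem} & (P_\alpha) & (P) & (P_{h\alpha}) & (P_h)\\
\text{an optimal control} & g_{op_\alpha} & g_{op} & g_{op_{h\alpha}} & g_{op_h}
\end{array}
\]

The main theorem of Olguin and Tarzia \cite[Theorem 3.6]{OT} states that, however the discrete optimal controls are chosen,
\[
g_{op_{h\alpha}}\to g_{op}\ \text{ in }H,\qquad u_{h\alpha g_{op_{h\alpha}}}\to u_{g_{op}}\ \text{ in }V,\qquad\text{as }(h,\alpha)\to(0^+,\infty).
\]
It rests on the usual approximation property
\begin{equation}\label{A}
\text{for each $v\in K$ there are $v_h\in K_h$ with $v_h\to v$ in $V$ as $h\to0^+$.}\tag{A}
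\end{equation}
This property is used tacitly in \cite{OT}, where $v_h$ is taken to be the interpolant of $v$. We prove it when $\Gamma_1$ is a finite union of $(n-1)$-simplices, in particular when $\Gamma_1$ consists of faces of the mesh.

The passage from $(P_\alpha)$ to $(P)$ is due to Boukrouche and Tarzia \cite{BT}, and the passage from $(P_h)$ to $(P)$ to Olguin and Tarzia \cite{OT15}. Double limits have also been obtained for the control of variational equalities \cite{T} and, without a control, for variational and hemivariational inequalities \cite{HS,BOT}. The proofs in \cite{BOT,BT,HS,OT} follow the weak compactness method familiar from \cite{Mosco}: one bounds the states, extracts a weak limit, shows that it is admissible and solves the limit inequality, and then improves the convergence to a strong one. When there is a control, its weak limit must be identified and improved as well.

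Our purpose is to replace these steps by a comparison of energies. The four states minimize one quadratic functional on four sets, of which $K_h$ is the smallest and $K_+$ the largest. Hence the gap between the two extreme minima bounds the distance between any two of the states, and each extreme minimum involves only one parameter. We have not found this reduction in earlier work on the problem. It uses the symmetry of $a$, so it does not cover the more general inequalities of \cite{HS,BOT}. The other ideas are known, and we prove what we need of them. The convexity of the state as a function of the control is due to Mignot \cite{Mignot}, and the resulting strong convexity of $J$ is in \cite{BT}. The monotonicity of penalized minima belongs to the classical penalty method. Quadratic growth of the cost is a standard means of passing from state errors to control errors; see \cite{MT} for the obstacle problem.

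Section 2 contains the basic inequalities for the states and the costs. In Section 3 we find the limits of the energies when $h\to0$ and when $\alpha\to\infty$, and deduce the double convergence (Theorem \ref{main}). The same argument gives the four sides of the commutative diagram of \cite{OT}, one of them along subsequences.

\section{Properties of the state systems and of the control problems}

For a fixed $g\in H$, define the energies
\[
E(v)=a(v,v)-2L_g(v),\qquad E_\alpha(v)=E(v)+\alpha\|v-b\|_R^2 .
\]
They are continuous on $V$ and coincide on $K$.

\begin{lemma}\label{basic}
Let $C$ be any of the four sets, and let $u$ and $\tilde u$ solve (\ref{vi}) for the controls $g$ and $\tilde g$. Then
\begin{equation}\label{energy}
\lambda_\alpha\|v-u\|_V^2\leq E_\alpha(v)-E_\alpha(u)\qquad\forall v\in C,
\end{equation}
\begin{equation}\label{lip}
\lambda_\alpha\|u-b\|_V\leq\|L_g\|_{V'},\qquad \lambda_\alpha\|u-\tilde u\|_V\leq\|g-\tilde g\|_{V'} .
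\end{equation}
\end{lemma}

\begin{proof}
Expanding the square gives
\[
E_\alpha(v)-E_\alpha(u)=a_\alpha(v-u,v-u)+2\big[a_\alpha(u-b,v-u)-L_g(v-u)\big],
\]
and the bracket is nonnegative. The choice $v=b\in C$ in (\ref{vi}) gives $a_\alpha(u-b,u-b)\leq L_g(u-b)$. Testing the inequalities for $u$ and $\tilde u$ with each other's solution and adding gives $a_\alpha(u-\tilde u,u-\tilde u)\leq(g-\tilde g,u-\tilde u)_H$. In each case we conclude by (\ref{coer}).
\end{proof}

By (\ref{energy}), each state minimizes $E_\alpha$ on its own set. Let $e_\alpha$, $e$, $e_{h\alpha}$, $e_h$ be the minima on $K_+$, $K$, $K_{+h}$, $K_h$ respectively. They depend on $g$, but $e$ and $e_h$ do not depend on $\alpha$. The inclusions between the sets give
\begin{equation}\label{order}
e_\alpha\leq e\leq e_h,\qquad e_\alpha\leq e_{h\alpha}\leq e_h .
\end{equation}

\begin{lemma}\label{control}
a) Problem $(P)$ has a unique solution $g_{op}$, and
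\begin{equation}\label{growth}
\frac M4\|g-g_{op}\|_H^2\leq J(g)-J(g_{op})\qquad\forall g\in H.
\end{equation}
The same holds for $(P_\alpha)$, with $J_\alpha$ and $g_{op_\alpha}$.

b) Problems $(P_{h\alpha})$ and $(P_h)$ have solutions, and all their solutions lie in $V_h$.
\end{lemma}

\begin{proof}
The four cost functionals are continuous by (\ref{lip}).

a) We follow \cite{Mignot,BT}. Let $C=K$ or $C=K_+$, and let $u_1,u_2,u$ be the states for the controls $g_1$, $g_2$ and $g=(g_1+g_2)/2$. Put $\bar u=(u_1+u_2)/2$ and $w=(u-\bar u)^+$. The functions $u-w=\min\{u,\bar u\}$ and $u_i+w$ belong to $C$. Using them in (\ref{vi}) for $u$ and $u_i$ respectively, and averaging over $i$, we get
\[
a_\alpha(u-b,w)\leq L_g(w)\leq a_\alpha(\bar u-b,w).
\]
Hence $a_\alpha(w,w)=a_\alpha(u-\bar u,w)\leq0$. So $0\leq u\leq\bar u$, and $2\|u\|_H^2\leq\|u_1\|_H^2+\|u_2\|_H^2$. For $C=K$, the parallelogram law now gives
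\[
\frac M4\|g_1-g_2\|_H^2\leq J(g_1)+J(g_2)-2J(g)\leq J(g_1)+J(g_2)-2\inf_HJ .
\]
Thus a minimizing sequence is a Cauchy sequence, and its limit $g_{op}$ is a minimizer. Taking $g_2=g_{op}$ gives (\ref{growth}) and uniqueness. For $C=K_+$, replace $J$ by $J_\alpha$.

b) Projecting $g$ orthogonally in $H$ onto $V_h$ leaves the discrete state unchanged, and strictly decreases $\|g\|_H$ unless $g\in V_h$. On the finite dimensional space $V_h$ the cost is continuous and at least $\frac M2\|g\|_H^2$, so it attains its minimum.
\end{proof}

\section{Convergence results}

\subsection{The limit $h\to0$}

The first lemma is a classical density property, included for completeness. Its only role in the double convergence is to verify (\ref{A}).

\begin{lemma}\label{dense}
a) For each $v\in K_+$ there are $v_h\in K_{+h}$ with $v_h\to v$ in $V$.

b) If $\Gamma_1$ is, up to a null set, a finite union $F$ of closed $(n-1)$-simplices, then (\ref{A}) holds.
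\end{lemma}

\begin{proof}
a) Extend $v$ to a nonnegative function in $H^1(\mathbb{R}^n)$. Its mollifications $\varphi$ are smooth and nonnegative, and approach $v$ in $V$. The nodal interpolant $\Pi_h\varphi$ lies in $K_{+h}$, and $\|\varphi-\Pi_h\varphi\|_V=O(h)$ for each smooth $\varphi$ \cite{Ciarlet}.

b) Let $v\in K$ be extended as in a). If $v=b$ in a neighbourhood of $F$, the construction in a) gives $\Pi_h\varphi\in K_h$ once the mollification radius and $h$ are small. To reduce to this case, put $w=v-b$, $d=\operatorname{dist}(\cdot,F)$ and $\eta_\delta=\min\{1,(2-d/\delta)^+\}$. The function $v-\eta_\delta w=(1-\eta_\delta)v+\eta_\delta b$ is nonnegative and equals $b$ near $F$, so it suffices to show that $\eta_\delta w\to0$ in $V$ as $\delta\to0$.

There is $\kappa\in(0,1)$ such that, for small $\delta$, every point of $F$ is within distance $\delta$ of the centre of a flat $(n-1)$-disc of radius $\kappa\delta$ contained in $F$. (Shrink the inscribed disc of a simplex towards the point.) Choose a maximal $\delta$-separated set of such centres. The balls of radius $4\delta$ around them cover $\{d<2\delta\}$ and overlap at most $9^n$ times. Since $w$ has zero trace on the discs, Friedrichs' inequality and scaling give $\int w^2\leq c(n,\kappa)\,\delta^2\int|\nabla w|^2$ on each ball. Summing over the balls, we find $c'$ independent of $\delta$ such that
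\[
\|\eta_\delta w\|_V^2\leq\int_{\{d<2\delta\}}\big[(1+2\delta^{-2})w^2+2|\nabla w|^2\big]dx\leq c'\int_{\{d<4\delta\}}|\nabla w|^2dx\to0 .\qedhere
\]
\end{proof}

\begin{lemma}\label{limh}
Assume (\ref{A}) and fix $g\in H$. As $h\to0^+$, we have $e_h\to e$, and $e_{h\alpha}\to e_\alpha$ for each $\alpha>0$.
\end{lemma}

\begin{proof}
Take $v_h\in K_h$ with $v_h\to u_g$. Then $e\leq e_h\leq E(v_h)\to E(u_g)=e$. The second limit follows in the same way from Lemma \ref{dense} a).
\end{proof}

\subsection{The limit $\alpha\to\infty$}

\begin{lemma}\label{lima}
Fix $g\in H$. As $\alpha\to\infty$, we have $e_\alpha\to e$ and $u_{\alpha g}\to u_g$ in $V$. Likewise $u_{h\alpha g}\to u_{hg}$ in $V$ for each $h$.
\end{lemma}

\begin{proof}
For $\beta\geq\alpha\geq1$ we have $E_\alpha\leq E_\beta$, so (\ref{energy}) on $K_+$ gives
\[
\lambda_1\|u_{\beta g}-u_{\alpha g}\|_V^2\leq E_\alpha(u_{\beta g})-e_\alpha\leq e_\beta-e_\alpha .
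\]
Thus $e_\alpha$ is nondecreasing, and it converges because $e_\alpha\leq e$. By the same inequality and Cauchy's criterion, $u_{\alpha g}$ converges in $V$ to some $u^*\in K_+$. The quantity $\alpha\|u_{\alpha g}-b\|_R^2=e_\alpha-E(u_{\alpha g})$ has a finite limit, so $u^*\in K$. Therefore
\[
e\leq E(u^*)=\lim_{\alpha\to\infty}E(u_{\alpha g})\leq\lim_{\alpha\to\infty}e_\alpha\leq e .
\]
Hence $e_\alpha\to e$, and $u^*=u_g$ by (\ref{energy}) on $K$. For the last assertion, replace $K_+$ and $K$ by $K_{+h}$ and $K_h$.
\end{proof}

\subsection{The double limit $(h,\alpha)\to(0^+,\infty)$}

\begin{lemma}\label{unif}
Assume (\ref{A}), and let $B\subset H$ be a ball. Then
\[
\varepsilon_{h\alpha}:=\sup_{g\in B}\|u_{h\alpha g}-u_g\|_V\to0\qquad\text{as }(h,\alpha)\to(0^+,\infty).
\]
\end{lemma}

\begin{proof}
Fix $g$ and let $\alpha\geq1$. Both $u_{h\alpha g}$ and $u_g$ belong to $K_+$, and by (\ref{order}) their energies $E_\alpha$ are at most $e_h$. By (\ref{energy}) on $K_+$, both lie within distance $\sqrt{(e_h-e_\alpha)/\lambda_1}$ of $u_{\alpha g}$. Hence
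\begin{equation}\label{key}
\|u_{h\alpha g}-u_g\|_V^2\leq\frac4{\lambda_1}\,(e_h-e_\alpha),
\end{equation}
and the right-hand side tends to $0$ by Lemmas \ref{limh} and \ref{lima}.

The embedding $H\subset V'$ is compact, being the adjoint of Rellich's embedding $V\subset H$. Given $\delta>0$, we can therefore choose $g_1,\dots,g_N\in B$ such that each $g\in B$ is within distance $\delta$ of some $g_i$ in $V'$. By (\ref{lip}),
\[
\varepsilon_{h\alpha}\leq\frac{2\delta}{\lambda_1}+\max_{1\leq i\leq N}\|u_{h\alpha g_i}-u_{g_i}\|_V .
\]
The maximum tends to $0$, and $\delta$ is arbitrary.
\end{proof}

\begin{theorem}\label{main}
Assume (\ref{A}), which holds for instance if $\Gamma_1$ is a finite union of $(n-1)$-simplices. For each $h$ and $\alpha$, let $g_{op_{h\alpha}}$ be any solution of $(P_{h\alpha})$. Then, as $(h,\alpha)\to(0^+,\infty)$, with no relation required between $h$ and $\alpha$,
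\begin{equation}
g_{op_{h\alpha}}\to g_{op}\ \text{ strongly in }H,\qquad u_{h\alpha g_{op_{h\alpha}}}\to u_{g_{op}}\ \text{ strongly in }V .
\end{equation}
\end{theorem}

\begin{proof}
Let $\alpha\geq1$ and write $f=g_{op_{h\alpha}}$. From $J_{h\alpha}(f)\leq J_{h\alpha}(0)$ we get $M\|f\|_H^2\leq\|u_{h\alpha0}\|_H^2$. By (\ref{lip}), $f$ and $g_{op}$ therefore lie in a ball $B$ independent of $h$ and $\alpha$, and the states of all controls in $B$ are bounded in $H$ by a constant $c$ independent of $h$ and $\alpha$. Thus, for $g\in B$,
\[
|J_{h\alpha}(g)-J(g)|=\tfrac12\big|(u_{h\alpha g}+u_g,\,u_{h\alpha g}-u_g)_H\big|\leq c\,\varepsilon_{h\alpha}.
\]
Since $f$ minimizes $J_{h\alpha}$, it follows that
\begin{equation}\label{almost}
J(f)-J(g_{op})\leq J_{h\alpha}(f)-J_{h\alpha}(g_{op})+2c\,\varepsilon_{h\alpha}\leq2c\,\varepsilon_{h\alpha}.
\end{equation}
Now (\ref{growth}) and (\ref{lip}) give
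\begin{equation}\label{final}
\|f-g_{op}\|_H^2\leq\frac{8c}M\,\varepsilon_{h\alpha},\qquad
\|u_{h\alpha f}-u_{g_{op}}\|_V\leq\varepsilon_{h\alpha}+\frac1{\lambda_1}\|f-g_{op}\|_H ,
\end{equation}
and Lemma \ref{unif} completes the proof.
\end{proof}

The single limits of the optimal controls were not needed above. They follow from the same argument.

\begin{theorem}\label{sides}
Assume (\ref{A}). For any choice of discrete optimal controls, the following limits hold strongly in $H$, and the associated states converge strongly in $V$.

a) As $h\to0^+$, $g_{op_h}\to g_{op}$, and $g_{op_{h\alpha}}\to g_{op_\alpha}$ for each $\alpha>0$.

b) As $\alpha\to\infty$, $g_{op_\alpha}\to g_{op}$.

c) For fixed $h$, every sequence $\alpha_k\to\infty$ has a subsequence along which $g_{op_{h\alpha_k}}$ converges to a solution of $(P_h)$. If $(P_h)$ has only one solution, the whole family converges.
\end{theorem}

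\begin{proof}
In each case the states converge for every fixed $g$. When $\alpha\to\infty$ this is Lemma \ref{lima}. When $h\to0^+$ it follows from Lemma \ref{limh}, because (\ref{energy}) gives
\[
\lambda_1\|u_{hg}-u_g\|_V^2\leq e_h-e,\qquad \lambda_\alpha\|u_{h\alpha g}-u_{\alpha g}\|_V^2\leq e_{h\alpha}-e_\alpha .
\]
The second half of the proof of Lemma \ref{unif} makes the convergence uniform on balls, and the proof of Theorem \ref{main} then gives a) and b). In both steps $\lambda_\alpha$ replaces $\lambda_1$ when $\alpha$ is fixed.

In case c) the argument applies as far as (\ref{almost}). It shows that the controls $g_{op_{h\alpha}}$, $\alpha\geq1$, are bounded and that $J_h(g_{op_{h\alpha}})\to\min J_h$. These controls lie in the finite dimensional space $V_h$ and $J_h$ is continuous, which gives the assertion for the controls. The states converge as in the second inequality of (\ref{final}).
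\end{proof}

\noindent\textbf{Remark}: The limit c) is worded without subsequences in \cite[Theorem 3.5]{OT}. It is obtained there by compactness, and uniqueness for $(P_h)$ is not established. We claim only the form stated above. Theorem \ref{main} requires no uniqueness for the discrete problems.

\section{Conclusion}

Under (\ref{A}), the double convergence comes from the energy comparison (\ref{key}) for the states and the growth inequality (\ref{growth}) for the controls. The first of these also explains why $h$ and $\alpha$ need not be coupled: they occur in different terms of its right-hand side. Theorems \ref{main} and \ref{sides} give the diagonal and the sides of the diagram of \cite{OT}, shown in Fig.~1.
\[
\begin{array}{ccc}
(P_{h\alpha}) & \xrightarrow{\qquad\alpha\to\infty\qquad} & (P_h)\\[2mm]
{\scriptstyle h\to0}\Big\downarrow\phantom{\scriptstyle h\to0} & \searrow\ {\scriptstyle(h,\alpha)\to(0,\infty)} & \phantom{\scriptstyle h\to0}\Big\downarrow{\scriptstyle h\to0}\\[3mm]
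(P_\alpha) & \xrightarrow{\qquad\alpha\to\infty\qquad} & (P)
\end{array}
\]
\begin{center}
\emph{Fig. 1: Strong convergence of the optimal controls and states. The upper arrow is meant as in Theorem \ref{sides} c).}
\end{center}

\end{document}
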